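# ARA\*: Optimal Efficiency up to a Constant Factor on Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An anytime search must do well at every deadline, while each of its competitors may be built for just one. We ask how much ARA\* loses for this reason. We work on random trees of the Karp–Pearl type, with at least two successors per state, bounded costs and heuristic changes drawn independently at each state, and a standard criticality assumption. Let $n$ be the heuristic value of the start state. We prove that one run of ARA\*, with an evenly spaced schedule that starts above the critical weight, is within a constant factor of every search algorithm in expected expansions. This holds simultaneously for all bounds, up to the initial weight, that can be certified in $\exp(\kappa n^{1/8})$ expected expansions, where $\kappa>0$ is a constant of the model. For fixed generic schedules and $n\to\infty$ we find the exact performance profile, in which the expensive iterations follow Newton's method. For nonarithmetic laws and bounds approaching the critical weight, the overhead of ARA\* under its best generic schedules is exactly $e^2/(e-1)\approx4.30$. In the same limit no anytime algorithm has overhead below 2, and one achieves less than 3.5.

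**Keywords:** anytime search, weighted heuristics, optimal efficiency, average-case analysis, branching random walk

## 1 Introduction

A\* returns optimal solutions, and it is also optimally efficient: with a consistent heuristic, no algorithm with the same guarantee can avoid its expansions, apart from ties [6]. ARA\*, due to Likhachev, Gordon and Thrun [11], runs weighted A\* with decreasing weights and carries its search tree from each iteration to the next. Its analysis bounds the cost of every published solution and shows that no state is expanded twice in an iteration. That analysis does not compare the total work with what another algorithm could achieve. The gain over restarting and the expense of being anytime were measured in [11] by experiment.

Later work compared ARA\* empirically with continued search [9] and with restarts [13], and removed the need to choose a schedule [17]. Tuisov [16] derived the weighted ordering from a one-step approximation to the value of computation. For black-box restarts, doubling the time allowance loses a factor of 4, and this is the best possible [14, 18]. We know of no earlier theorem that compares the whole performance profile of ARA\* with all other search algorithms.

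The closest mathematical work concerns a single search in a random tree, a setting introduced by Karp and Pearl [10]. Aldous [1] found the rate at which greedy search improves a fixed additive objective, and Stacey [15] showed that no algorithm does significantly better at that task. Pemantle [12] bounded the work needed to find a nearly optimal path, in a model that also allows queries away from the frontier. His bounds involve a survival probability whose logarithm was determined to leading order in [8], and up to a logarithmic error in [3]. An unbounded error in the logarithm is too large for our purpose. Moreover, an anytime search changes its objective many times and inherits a frontier built for earlier objectives.

We show that on these trees ARA\* is optimally efficient up to a constant factor, simultaneously for all bounds that can be certified in polynomial time and well beyond. The competitor may know the distribution and may be designed for one bound. We then identify the mechanism. With a fine generic schedule almost all iterations cost almost nothing, and the others are spaced as the steps of Newton's method. This gives the exact overhead of ARA\* near the critical weight, which we compare with the overhead of the best anytime algorithm. Sections 2 and 3 state the results. The appendix contains the proofs.

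## 2 ARA\* on a Random Tree

### 2.1 The Model

Fix $b\ge2$, $B\ge1$ and a probability law for a list $(c_1,d_1),\dots,(c_N,d_N)$ with
$$2\le N\le b,\qquad 1/B\le c_i\le B,\qquad -B\le d_i\le c_i .$$
Each state of an infinite tree draws such a list independently. The edge to its $i$th child costs $c_i$ and lowers the heuristic by $d_i$. The entries of one list may depend on each other. Since $d_i$ may be zero or negative, the heuristic may have plateaus and local minima.

Let $g(s)$ and $D(s)$ be the sums of the $c$-values and $d$-values from the root to $s$. In the *instance of size* $n$, the root is the start state and $h(s)=n-D(s)$. An edge along which $h$ reaches zero is cut at that point, its $c$ and $d$ are reduced in proportion, and its endpoint is a goal. The heuristic is consistent because $d_i\le c_i$. We regard all goals as one state.

Define
$$m(\theta,w)=\mathbb E\sum_{i\le N}e^{\theta(wd_i-c_i)} .$$
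Throughout the paper we assume that there are $\theta_*,\epsilon_*>0$ with
$$m(\theta_*,\epsilon_*)=1,\qquad \partial_\theta m(\theta_*,\epsilon_*)=0. \tag{1}$$
This is the usual criticality assumption for branching random walks [8]. It holds, for example, if $d_i=1$ and there are $b$ independent costs with a common law whose smallest value has probability less than $1/b$.

We call $\epsilon_*$ the *critical weight*. The optimal cost is $(\epsilon_*+o(1))n$ in probability (Section A.3.3). The law is *nonarithmetic* if there is no $\lambda>0$ such that all the numbers $\epsilon_*d_i-c_i$ lie in $\lambda\mathbb Z$ almost surely. Continuous costs in the example above give a nonarithmetic law. We assume this property only where we say so.

### 2.2 Search Algorithms and Weighted Search

A search algorithm begins with the start state. It may *expand* any generated non-goal state, which reveals the successors with their edge costs and heuristic values. It may be randomized and may know the law. Time is the number of expansions.

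An algorithm may *publish* a generated solution together with a bound $\epsilon$. It is *sound* if, on every graph with a consistent heuristic and for every outcome of its random choices, each published solution is within its bound of optimal. ARA\* is sound [11]. Let $T(\epsilon)$ be the time at which an algorithm first publishes a bound of at most $\epsilon$, and let
$$\mathrm{OPT}_n(\epsilon)=\inf \mathbb E\,T(\epsilon).$$
The infimum is over sound algorithms and is taken separately for each $n$ and $\epsilon$.

Search with weight $w$ prefers small values of $g+wh$, or equivalently large values of
$$V_w(s)=wD(s)-g(s).$$
On the infinite uncut tree, put
$$W_w=\sup_{\text{rays }s_0,s_1,\dots}\ \inf_{j\ge1}V_w(s_j),\qquad \mu(w)=\mathbb E\max(W_w,0),$$
where $s_0$ is the root. Following Aldous [1], we will see that $\mu(w)$ is the rate per expansion at which weighted search lowers its smallest $f$-value. On $(\epsilon_*,\infty)$ the function $\mu$ is positive, strictly increasing and convex.

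With derivatives taken at $(\theta_*,\epsilon_*)$, define
$$\kappa=\pi\theta_*\sqrt{\frac{\partial_\theta^2m}{2\,\partial_wm}},\qquad \Delta(\epsilon)=\frac2\kappa(\epsilon-\epsilon_*)^{3/2},\qquad \tau(\epsilon)=\frac{\Delta(\epsilon)}{e\,\mu(\epsilon)} .$$
Fix an upper limit $\bar\epsilon>\epsilon_*$ for the weights in a schedule. Constants may depend on the law and on $\bar\epsilon$. Lemma 10 shows that, on $(\epsilon_*,\bar\epsilon]$,
$$\tau(\epsilon)=\Theta\!\left((\epsilon-\epsilon_*)^{3/2}\,e^{\kappa/\sqrt{\epsilon-\epsilon_*}}\right).$$

### 2.3 Theoretical Properties of the Algorithm

Our main theorem says that all the earlier iterations of ARA\* together cost only a constant factor, however their weights are spaced.

**Theorem 1** *There is a constant $C$ with the following property. Let $n\ge2$, and run ARA\* with weights $\bar\epsilon\ge\epsilon_1>\dots>\epsilon_k=\epsilon>\epsilon_*$. If*
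$$\nu:=\frac{k\log n}{n(\epsilon-\epsilon_*)^2}\le\frac1C,$$
*then*
$$\frac{n\tau(\epsilon)}C\le \mathrm{OPT}_n(\epsilon)\le\mathbb E\,T_{\mathrm{ARA}^*}(\epsilon)\le Cn\tau(\epsilon).$$
*The lower bound $n\tau(\epsilon)/C$ also applies to the expected time of any algorithm, sound or not, that stops with a solution of expected cost at most $\epsilon n$. If the law is nonarithmetic, then as $\epsilon\downarrow\epsilon_*$ and $\nu\to0$,*
$$\limsup\frac{\mathbb E\,T_{\mathrm{ARA}^*}(\epsilon)}{\mathrm{OPT}_n(\epsilon)}\le\frac{2e^2}{e-1}<8.61 .$$

One evenly spaced schedule therefore serves all targets. It needs no information about the law except a starting weight above $\epsilon_*$.

**Corollary 2** *Let ARA\* start at $\bar\epsilon$ and lower its weight in steps of $n^{-2/5}$. There is a constant $C$ such that, for all large $n$ and every $\epsilon\in[1,\bar\epsilon]$ with $\mathrm{OPT}_n(\epsilon)\le\exp(\kappa n^{1/8})$,*
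$$\mathbb E\,T_{\mathrm{ARA}^*}(\epsilon)\le C\cdot\mathrm{OPT}_n(\epsilon).$$
*For each such $\epsilon$, the same run also obtains a solution of expected cost at most $\epsilon n$ within $C$ times the least expected time in which any algorithm can do so.*

The next theorem shows where the time goes. Wherever $\mu$ is differentiable, let
$$r(w)=w-\frac{\mu(w)}{\mu'(w)} .$$
A schedule in $(\epsilon_*,\bar\epsilon]$ is *generic* if $\mu$ is differentiable at each of its weights and $r(\epsilon_i)\ne\epsilon_j$ for all $i<j$. Almost every finite schedule is generic. The *active weights* are defined as follows: $w_1=\epsilon_1$, and $w_{i+1}$ is the first scheduled weight below $r(w_i)$.

**Theorem 3** *Fix a finite generic schedule and let $n\to\infty$. The following hold in probability. An iteration with an active weight $w$ makes $n/\mu'(w)+o(n)$ expansions and ends with a solution of cost $r(w)n+o(n)$. Every other iteration makes $o(n)$ expansions and changes the solution cost by $o(n)$.*

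Up to rounding to the schedule, $w_{i+1}=r(w_i)$ is Newton's iteration for $\mu$. ARA\* thus performs a form of Dinkelbach's method [7] for minimizing cost per unit of heuristic progress, although it never estimates $\mu$.

The theorem also explains the gain over restarting. An active iteration costs as much as a fresh search, to first order, so the entire saving comes from the other iterations. With steps of size $\delta$, a succession of fresh searches needs $\Theta(n/\delta)$ expansions to reach a fixed bound in $(\epsilon_*,\epsilon_1)$. ARA\* needs $O(n)$, with a constant independent of $\delta$.

## 3 The Price of the Anytime Property

We now look for exact constants, letting $n\to\infty$ first and then $\epsilon\downarrow\epsilon_*$. The *price* of an algorithm is the infimum of those $\rho$ such that, for every fixed $\epsilon>\epsilon_*$ close enough to $\epsilon_*$,
$$\mathbb P\big(T(\epsilon)\le\rho\,\tau(\epsilon)n\big)\to1 .$$
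Part (a) below shows that $\tau(\epsilon)n$ is the time needed when the target is known in advance. The price is therefore the factor lost by not knowing it.

**Theorem 4** *Suppose that the law is nonarithmetic.*

*(a) Let $\gamma>0$, and fix $\epsilon>\epsilon_*$ close enough to $\epsilon_*$. With probability tending to 1, any given sound algorithm has $T(\epsilon)\ge(1-\gamma)\tau(\epsilon)n$, and a single weighted search tuned to $\epsilon$ has $T(\epsilon)\le(1+\gamma)\tau(\epsilon)n$.*

*(b) With any fixed generic schedule $\epsilon_j\downarrow\epsilon_*$, ARA\* has price at least $e^2/(e-1)$. Equality holds if $\epsilon_j-\epsilon_{j+1}=o(\Delta(\epsilon_j))$.*

*(c) Every sound algorithm has price at least 2.*

*(d) Some sound algorithm that knows the law has price less than 3.5.*

Fine schedules are thus the best generic schedules for ARA\*, and under them each active iteration costs about $e$ times the previous one. The resulting price is within a factor 2.16 of that of every anytime algorithm.

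Part (d) shows that reuse can beat the factor 4 of restarts. The algorithm builds one good prefix and completes it twice, first cheaply and then carefully.

## 4 Conclusions

On the random trees studied here, a single run of ARA\* matches every specialized algorithm up to a constant factor, over a range that includes all polynomial time budgets. Its termination test supplies the geometric spacing of effort that a restart strategy would have to be tuned to obtain.

Two limitations remain. We have placed the best possible price between 2 and 3.5 without determining it. Our results also concern trees, where no non-goal state is reached twice. They do not measure the benefit of repairing $g$-values in graphs with transpositions.

## A The Proofs

### A.1 Pseudocode of ARA\* on a Tree

On a tree the list *INCONS* of [11] stays empty, and ARA\* takes the following form. One execution of lines 03–07 is a *call*. Ties may be broken by any rule that uses only what has been revealed.

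```
01 U = ∞; OPEN = {start}
02 for w = ε_1, ε_2, ...
03   while some s in OPEN has g(s) + w·h(s) < U
04     remove from OPEN a state s that minimizes g(s) + w·h(s)
05     for each child s' of s
06       if s' is a goal then U = min(U, g(s'))
07       else insert s' into OPEN
08   publish the solution of cost U with bound w
```

### A.2 Notations

All weights used below are at most $\bar w=\bar\epsilon+\Delta(\bar\epsilon)+1$. Write $X_i=wd_i-c_i$, and choose $A\ge1$ so that $|X_i|\le A$ for all $0\le w\le\bar w$. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. Random $o(n)$ terms are meant in probability.

Put $Z_w=\max(-W_w,0)$. Splitting at the root gives
$$W=\max_i(X_i-Z_i),$$
where the $Z_i$ are independent copies of $Z$, independent of the root's list.

By (1), the formula $\tilde{\mathbb E}F(c,d)=\mathbb E\sum_i e^{\theta_*(\epsilon_*d_i-c_i)}F(c_i,d_i)$ defines a probability law for one edge. Under it, $\xi=\epsilon_*d-c$ has mean zero, so $\tilde{\mathbb E}d>0$. The variable $\xi$ is not identically zero, since that would give $m(\theta_*,\epsilon_*)=\mathbb EN\ge2$. Hence both derivatives in the definition of $\kappa$ are positive.

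A *leaf* is a generated state that has not been expanded. Goals count as separate leaves, with $D=n$. Let $M_w(t)$ be the largest $V_w$-value of a leaf after $t$ expansions, and call a leaf that attains it a *leader*. A call with weight $w$ always expands a leader, and it stops as soon as a goal is a leader.

Each expansion generates at least two children, so some leaf has depth at most $\log_2(t+1)$. Consequently
$$-A\log_2(t+1)\le M_w(t)\le wn. \tag{2}$$

### A.3 Proofs

Section A.3.1 relates search time to $\mu$, and Section A.3.2 estimates $\mu$ near the critical weight. Section A.3.3 proves the results of Section 2. Section A.3.4 proves Theorem 4.

#### A.3.1 Properties of the search loop

**Lemma 5** *For $w>\epsilon_*$ we have $\mathbb EZ_w<\infty$ and $\mu(w)>0$. Moreover, $Z_w/w$ is nonincreasing and $\mu(w)/w$ is nondecreasing in $w$.*

**Proof:** The monotonicity claims hold because $V_w/w=D-g/w$ is nondecreasing in $w$. Jensen's inequality gives
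$$m(\theta,w)=\tilde{\mathbb E}e^{\theta(wd-c)-\theta_*\xi}\ge e^{\theta(w-\epsilon_*)\tilde{\mathbb E}d}.$$
By the Hammersley–Kingman–Biggins theorem [5], the largest $V_w$-value at depth $j$, divided by $j$, converges almost surely to $\inf_{\theta>0}\theta^{-1}\log m(\theta,w)$. This limit is therefore positive.

Counting the children of a maximizer shows that, for some $j$, the expected number of states at depth $j$ with $V_w\ge1$ exceeds 1. The branching process formed by repeating such steps survives with positive probability. It then gives a ray along which $V_w\to\infty$.

The last minimum of $V_w$ on that ray is a state whose subtree has $W>0$. There are countably many states, so $\mu(w)>0$. The ray also shows that $\mathbb P(Z>x)<1$ for some $x$. There are at least $2^j$ independent subtrees at depth $j$, so
$$\mathbb P(Z>x+jA)\le\mathbb P(Z>x)^{2^j}. \tag{3}$$
Thus $\mathbb EZ<\infty$. ■

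For a finite nonempty multiset $F$ of reals, define
$$\Phi(F)=\mathbb E\max_{v\in F}(v-Z^{(v)}),$$
where the $Z^{(v)}$ are independent copies of $Z_w$. Then $\max F-\mathbb EZ\le\Phi(F)\le\max F$. The next lemma expresses the single-objective results of [1, 15] as a statement about this potential, which we can apply to an arbitrary inherited frontier.

**Lemma 6** *Replace $v\in F$ by $v+X_1,\dots,v+X_N$. The expected increase of $\Phi$ is at most $\mu(w)$, with equality if $v=\max F$. Replacing $v$ by any nonempty list of numbers in $[v-A,v+A]$ changes $\Phi$ by at most $A+\mathbb EZ$. The function $\mu$ is convex on $(\epsilon_*,\infty)$.*

**Proof:** Let $Y$ be the maximum of the terms belonging to the other elements of $F$. The expected new potential is $\mathbb E\max(Y,v+W)$ and the old potential is $\mathbb E\max(Y,v+\min(W,0))$, with $W$ independent of $Y$. The two maxima differ by at most $\max(W,0)$. They differ by exactly this amount if $Y\le v$, which holds when $v=\max F$.

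For the second claim, the contribution of $v$ changes from $v-Z$ to a variable between $v-A-Z'$ and $v+A$, where $Z'$ is a copy of $Z$.

For convexity, expand a $V_w$-leader $t$ times on the uncut tree, and let $s_t$ be the final leader. The potential starts at $-\mathbb EZ$. The first claim, applied with $w$ and with any other $w'>\epsilon_*$, gives
$$\mathbb EV_w(s_t)\ge\mu(w)t-\mathbb EZ_w,\qquad \mathbb EV_{w'}(s_t)\le\mu(w')t .$$
The function $w'\mapsto\mathbb EV_{w'}(s_t)$ is affine. Dividing by $t$ and letting $t\to\infty$ gives the convexity inequality at $w$. ■

**Lemma 7** *Let $w\in(\epsilon_*,\bar w]$. Every algorithm has the following properties.*

*(a) If $T$ is a stopping time with finite mean, then $\mathbb EM_w(T)\le\mu(w)\mathbb ET+A$.*

*(b) For fixed $w$ and $K$, uniformly in $t_0\le t\le Kn$,*
$$M_w(t)\le M_w(t_0)+\mu(w)(t-t_0)+o(n).$$

*(c) Let $N_s(t)$ count the expansions in the subtree of $s$ up to time $t$. For fixed $w$ and $K$, uniformly over $t\le Kn$, states $s$, and descendants $s'$ of $s$ generated by time $t$,*
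$$V_w(s')-V_w(s)\le\mu(w)N_s(t)+o(n).$$

**Proof:** Apply $\Phi$ to the values of the leaves, giving each goal the value of its uncut endpoint. This changes a goal's value by at most $A$. By Lemma 6, $\Phi-\mu(w)t$ is a supermartingale with bounded increments, and it starts at $-\mathbb EZ$. Optional stopping gives (a).

By Azuma's inequality, an increase of $n^{2/3}$ over a given interval in $[0,Kn]$ has probability $\exp(-\Omega(n^{1/3}))$. A union bound gives (b).

For (c), number the states in order of generation. For each of the $O(n)$ indices, apply the same argument to the leaves in the subtree of that state $s$. The supermartingale starts when $s$ is generated and uses $N_s(t)$ in place of $t$. ■

**Lemma 8** *If a sound algorithm publishes a bound of at most $\epsilon$ at time $t$, then its solution costs at most $\epsilon(n+2B\log_2(t+1))$.*

**Proof:** Take a leaf $s$ of depth at most $\log_2(t+1)$. Then $g(s)+h(s)\le n+2B\log_2(t+1)$. If $s$ is a goal, soundness gives the claim. Otherwise, replace everything below $s$ by one edge of cost $h(s)$ to the goal. The heuristic remains consistent and the algorithm sees the same history. Soundness on the new instance gives the claim. ■

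**Lemma 9** *Consider a call of ARA\* with weight $w\in(\epsilon_*,\bar\epsilon]$ that runs from time $t_0$ to time $t_1$.*

*(a) If $\mathbb Et_0<\infty$, then $\mathbb Et_1<\infty$ and*
$$\mu(w)\mathbb E(t_1-t_0)\le\mathbb E[M_w(t_1)-M_w(t_0)]+C(1+\mathbb EZ_w).$$

*(b) For fixed $w$ and $K$, uniformly in $t_0\le t\le\min(t_1,Kn)$,*
$$M_w(t)=M_w(t_0)+\mu(w)(t-t_0)+o(n).$$

**Proof:** Call the expansion of $s$ *exceptional* if $h(s)\le B$. Only exceptional expansions can generate goals. We first show that their number $J$ in the call satisfies $\mathbb EJ\le C$.

With a fixed positive probability, a state has an edge with $\epsilon_*d_i-c_i>0$. Such an edge lowers $h$ by at least $1/(B\epsilon_*)$ before cutting, and it strictly increases $V_w$ whether or not it is cut. Hence, at each exceptional expansion of a state $s$, there is a conditional probability of at least $c$ that a chain of these edges leads from $s$ to a goal.

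Suppose that such a chain exists. For the rest of the call, some state of the chain is a leaf with value greater than $V_w(s)$. Since $s$ was a leader, every state $s'$ expanded later in the call is a descendant of $s$ with $V_w(s')>V_w(s)$. It follows that $g(s')-g(s)<\bar\epsilon B$, so $s'$ is fewer than $\bar\epsilon B^2$ levels below $s$. The call therefore ends within a bounded number of expansions. Thus $J$ has a geometric tail, uniformly in $w$ and $n$.

Now apply $\Phi$ to the actual values of all leaves, including the cut values of goals. By Lemma 6, each ordinary expansion has drift exactly $\mu(w)$. So the change of $\Phi$ since $t_0$, minus $\mu(w)(t-t_0)$, is a martingale with bounded increments plus an error of absolute value at most $CJ(1+\mathbb EZ_w)$. Also $|\Phi-M_w|\le\mathbb EZ_w$. Doob's maximal inequality gives (b).

Optional stopping at truncated times, together with (2), shows that $\mathbb Et_1<\infty$. Optional stopping at $t_1$ then gives (a). ■

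#### A.3.2 The rate near the critical weight

We use complex exponential solutions of a linearized equation, as Bérard and Gouéré [3] do, and the upper comparison in Step 1 is a version of theirs. Steps 2 and 3 avoid the logarithmic loss in their lower bound. Sharp estimates of the corresponding survival probability for branching Brownian motion appear in [4].

**Lemma 10** *For $w=\epsilon_*+\eta\in(\epsilon_*,\bar w]$,*
$$c\,e^{-\kappa/\sqrt\eta}\le\mu(w)\le Ce^{-\kappa/\sqrt\eta},\qquad \mathbb EZ_w\le C\eta^{-1/2}.$$

**Proof:** By Lemma 5 and $\mu\le A$, it suffices to treat small $\eta$.

By Weierstrass preparation, the two roots of $m(\theta,w)=1$ near $\theta_*$ are the roots of a real quadratic whose coefficients are analytic in $\eta$. Expanding $m$ shows that they are $\alpha\pm i\beta$, where
$$\alpha=\theta_*+O(\eta),\qquad \beta^2=\frac{2\,\partial_wm}{\partial_\theta^2m}\,\eta+O(\eta^2).$$
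Put $\Lambda=\pi/\beta$. Then $\alpha\Lambda=\kappa/\sqrt\eta+o(1)$.

Let $u(x)=\mathbb P(Z\le x)$, and define the operators
$$L\phi(x)=\mathbb E\sum_i\phi(x+X_i),\qquad Q\phi(x)=1-\mathbb E\prod_i\big(1-\phi(x+X_i)\big).$$
Then $Qu(x)=\mathbb P(W\ge-x)$. Hence $u=Qu$ on $[0,\infty)$, while $u=0$ on $(-\infty,0)$. The function $S=Qu-u$ is nonnegative, is supported in $[-A,0)$, and has integral $\mu(w)$. By inclusion–exclusion, $R=Lu-Qu$ satisfies
$$u(x-A)^2\le R(x)\le b^2u(x+A)^2. \tag{4}$$

There is a constant $\gamma\in(0,1)$ such that $\mathbb P(\max_iX_i\ge\gamma)\ge\gamma$ for all small $\eta$. Therefore
$$u(x)\ge\gamma\,u(x+\gamma)\qquad(x\ge0). \tag{5}$$
In particular, $u>0$ on $[0,\infty)$.

*Step 1: an upper bound for $u$.* The function $\psi(x)=e^{\alpha x}\sin(\beta(x+2A))$ satisfies $L\psi=\psi$ and is positive on $[-A,\Lambda-3A]$. On $I=[0,\Lambda-4A]$, the map $\phi\mapsto L(\psi\phi)/\psi$ is therefore a Markov kernel. Its chain leaves $I$ almost surely, because for fixed $w$ the probability of moving right by at least $\gamma$ is bounded below.

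Since $u\le Lu$, the bounded function $u/\psi$ is a submartingale along the stopped chain. It vanishes at a left exit. At a right exit it is at most $Cu(\Lambda)e^{-\alpha\Lambda}/\beta$. Optional stopping, with monotonicity of $u$ on $[\Lambda-4A,\Lambda]$, gives
$$u(x)\le Cu(\Lambda)\big(1+\min(x,\Lambda-x)\big)e^{\alpha(x-\Lambda)}\qquad(0\le x\le\Lambda). \tag{6}$$
Together with (4) and (5), this implies
$$R(\Lambda+y)\le Cu(\Lambda)^2(1+|y|)^2e^{2\alpha y}\qquad(y\le0). \tag{7}$$

*Step 2: $u(\Lambda)\ge c$.* Let $L^*\phi(x)=\mathbb E\sum_i\phi(x-X_i)$ be the adjoint of $L$. Let $\zeta(x)=e^{-\alpha x}\sin\beta x$ on $[0,\Lambda]$, and let $\zeta=0$ elsewhere. The untruncated function is fixed by $L^*$ and is nonpositive on $[-\Lambda,0]$ and $[\Lambda,2\Lambda]$. Thus $L^*\zeta\ge\zeta$ everywhere. On $(\Lambda,\Lambda+\gamma/2)$ the difference is at least $c\beta e^{-\alpha\Lambda}$. Therefore
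$$\int\zeta R=\int\zeta\,(Lu-u)=\int u\,(L^*\zeta-\zeta)\ge c\beta e^{-\alpha\Lambda}u(\Lambda).$$
By (7) and $\sin\beta x\le\beta(\Lambda-x)$, the left side is at most $C\beta e^{-\alpha\Lambda}u(\Lambda)^2$. Hence $u(\Lambda)\ge c$. Now (3) gives $\mathbb EZ\le\Lambda+C$, which is the required bound on $\mathbb EZ$.

*Step 3: an identity for $S$.* Let $\theta=\alpha+i\beta$. Multiply $Lu-u=S+R$ by $e^{-\theta x}$ and integrate. All integrals converge absolutely, and the left side vanishes because $m(\theta,w)=1$. Since $e^{i\beta\Lambda}=-1$, we obtain
$$e^{\alpha\Lambda}\int e^{-\theta x}S(x)\,dx=\int e^{-\theta y}R(\Lambda+y)\,dy. \tag{8}$$
By (4) and (7),
$$e^{-\alpha y}R(\Lambda+y)\le Ce^{-\theta_*|y|/2}\qquad(y\in\mathbb R). \tag{9}$$
By (4) and Step 2, the left side of (9) is at least $c$ on $[A,A+1]$. Since $\beta\to0$, the real part of the right side of (8) lies between two positive constants. The real part of the left side of (8) is within constant factors of $e^{\alpha\Lambda}\mu(w)$. ■

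**Lemma 11** *If the law is nonarithmetic, then $\mu(\epsilon_*+\eta)\,e^{\kappa/\sqrt\eta}$ has a positive finite limit as $\eta\downarrow0$.*

**Proof:** We keep the notation of the previous proof, and write $L_0,Q_0$ for the operators at $w=\epsilon_*$. By (6) and Helly's theorem, every sequence $\eta\to0$ has a subsequence along which
$$u(\Lambda+y)\to v(y),\qquad e^{\alpha\Lambda}u(x)\to H(x)$$
at continuity points. We take $v$ and $H$ to be nondecreasing and left-continuous.

We may pass to the limit in $u=Qu$ outside a countable set, and left-continuity extends the resulting equations to that set. Using (4) and (6) to discard the nonlinear term for $H$, we find that
$$v=Q_0v\ \text{ on }\mathbb R,\qquad H=L_0H\ \text{ on }(0,\infty).$$
Moreover, $H=0$ on $(-\infty,0]$ and $H(x)\le C(1+x)e^{\theta_*x}$ for $x>0$. By (5), (6) and Step 2, $v>0$ and $v(-\infty)=0$.

*The function $v$ is unique up to translation.* We use Theorem 2.2 and Proposition 2.1 of Alsmeyer, Biggins and Meiners [2], applied to $1-v(\log t)$. For our bounded nonarithmetic law satisfying (1), they state the following: any two nondecreasing solutions $v:\mathbb R\to[0,1]$ of $v=Q_0v$ that vanish at $-\infty$ and take a value in $(0,1)$ are translates of each other.

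*The function $H$ is unique up to a factor.* Put $\phi(x)=e^{-\theta_*x}H(x)$. Let $Y$ be a random walk with steps distributed as $\xi$, started at $x>0$. Let $\sigma_a$ be its first passage above $a$, and let $\sigma_-$ be its first entry into $(-\infty,0]$. Optional stopping for $\phi(Y)$ and for $Y$ gives
$$\phi(x)=\mathbb E_x[\phi(Y_{\sigma_a});\,\sigma_a<\sigma_-],\qquad \lim_{a\to\infty}a\,\mathbb P_x(\sigma_a<\sigma_-)=x-\mathbb E_xY_{\sigma_-}>0.$$

By the renewal theorem, the overshoot $Y_{\sigma_a}-a$ converges in law to a continuous law $\omega$ on $[0,A]$ that does not depend on $x$. The same holds conditionally on $\sigma_a<\sigma_-$. To see this, restart the walk at its first passage above $a-\sqrt a$. From there it reaches $(-\infty,0]$ before passing $a$ with probability $o(1)$.

The functions $y\mapsto\phi(a+y)/a$ on $[0,A]$ have uniformly bounded size and variation, because $H$ is monotone. Convergence in law to a continuous law is uniform over such test functions. Hence
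$$\phi(x)=(x-\mathbb E_xY_{\sigma_-})\lim_{a\to\infty}\int\frac{\phi(a+y)}a\,\omega(dy),$$
and the last factor does not depend on $x$.

*The translation and the factor are determined.* Put $S_0=\mathbf 1_{x<0}\,L_0H$ and $R_0=L_0v-v$. Take the real part of (8), and also its imaginary part divided by $\beta$. Dominated convergence, justified by (6) and (9), gives
$$\int e^{-\theta_*x}S_0\,dx=\int e^{-\theta_*y}R_0\,dy>0,\qquad \int xe^{-\theta_*x}S_0\,dx=\int ye^{-\theta_*y}R_0\,dy .$$
Thus the measures $e^{-\theta_*x}S_0\,dx$ and $e^{-\theta_*y}R_0\,dy$ have the same mass and the same center of mass. Scaling $H$ leaves the first center unchanged, while translating $v$ translates the second. This determines the translation, and equality of the masses then determines the factor.

All subsequences therefore give the same limit $\int S_0$ for $e^{\alpha\Lambda}\mu(w)$. ■

**Corollary 12** *Write $\Delta=\Delta(\epsilon)$. For every $\epsilon\in(\epsilon_*,\bar\epsilon]$,*
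$$\mu(\epsilon+\Delta)\le C\mu(\epsilon),\qquad \mu(\epsilon)\int_\epsilon^{\bar\epsilon}\frac{dx}{\mu(x)}\le C\Delta,$$
*and there is $w'\in(\epsilon_*,\epsilon)$ with $\epsilon-w'\le C\Delta$ and $\mu(w')\le\mu(\epsilon)/2$. Also $r(\epsilon)>\epsilon_*$ wherever $r$ is defined.*

*If the law is nonarithmetic, then as $\epsilon\downarrow\epsilon_*$, uniformly for bounded $y$ and for either one-sided derivative,*
$$\frac{\mu(\epsilon+y\Delta)}{\mu(\epsilon)}\to e^y,\qquad \frac{\Delta\,\mu'(\epsilon+y\Delta)}{\mu(\epsilon)}\to e^y,\qquad \mu(\epsilon)\int_\epsilon^{\bar\epsilon}\frac{dx}{\mu(x)}\sim\Delta .$$
*In particular,*
$$\tau(\epsilon+y\Delta)\sim e^{-y}\tau(\epsilon),\qquad \frac1{\mu'(\epsilon)}\sim e\,\tau(\epsilon),\qquad r(\epsilon)=\epsilon-(1+o(1))\Delta. \tag{10}$$

**Proof:** The logarithmic derivative of $e^{-\kappa/\sqrt{\epsilon-\epsilon_*}}$ is $1/\Delta$. The statements about ratios of values of $\mu$, and about the integral, follow from Lemmas 10 and 11 and l'Hôpital's rule.

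For $\epsilon$ near $\epsilon_*$, take $w'=\epsilon-y\Delta$ with a large constant $y$. For the remaining $\epsilon$, take one fixed $w'$ close enough to $\epsilon_*$.

Convexity gives $\mu(x)\ge\mu'(\epsilon)(x-r(\epsilon))$. Since $\mu(x)=o(x-\epsilon_*)$, this forces $r(\epsilon)>\epsilon_*$. Finally, when convex functions converge to $e^y$, their one-sided derivatives converge to $e^y$ locally uniformly. ■

#### A.3.3 Efficiency of ARA\*

**Proof of Theorem 1:** Put $\eta=\epsilon-\epsilon_*$ and $\Delta=\Delta(\epsilon)$. All error terms will be absorbed using
$$k(\eta^{-1/2}+\log n)\le C\nu n\Delta. \tag{11}$$

*Lower bound.* Let a sound algorithm have $T=T(\epsilon)$ with finite mean, and take $w=\epsilon+\Delta$. Lemmas 7(a) and 8, with Jensen's inequality, give
$$\mu(w)\,\mathbb ET\ge n\Delta-C\log(\mathbb ET+2).$$
For an algorithm that stops with a solution of expected cost at most $\epsilon n$, Lemma 7(a) gives this inequality directly.

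If $\mathbb ET\le n\Delta/\mu(w)$, then Lemma 10 bounds the logarithm by $C(\eta^{-1/2}+\log n)$. So in every case
$$\mathbb ET\ge(1-C\nu)\frac{n\Delta}{\mu(\epsilon+\Delta)}. \tag{12}$$
For small $\nu$, Corollary 12 shows that this is at least $cn\tau(\epsilon)$. In the nonarithmetic limit it is $(1-o(1))n\tau(\epsilon)$.

*Upper bound.* We charge each call to the range of solution costs that it eliminates. Let call $j$ end at time $t_j$ with cost $U_j$. Put $t_0=0$, $U_0=\infty$, $T=t_k$ and $\ell=A\log_2(T+1)$. All the $t_j$ have finite mean by Lemma 9(a). By the termination test and (2),
$$M_{\epsilon_j}(t_j)=\epsilon_jn-U_j,\qquad M_{\epsilon_j}(t_{j-1})\ge\max(\epsilon_jn-U_{j-1},\,-\ell).$$
Let $I_j$ be the possibly empty interval $(U_j,\min(U_{j-1},\epsilon_jn)]$. During call $j$, the value $M_{\epsilon_j}$ increases by at most $|I_j|+\ell$. Lemmas 9(a) and 10 give
$$\mathbb ET\le\mathbb E\sum_j\frac{|I_j|}{\mu(\epsilon_j)}+\frac{Ck(\eta^{-1/2}+\mathbb E\ell)}{\mu(\epsilon)}. \tag{13}$$

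The intervals $I_j$ are disjoint and lie in $(U_k,\bar\epsilon n]$, so the sum is at most $\bar\epsilon n/\mu(\epsilon)$. Also $k\le Cn$ and $\mathbb E\ell\le A\log_2(\mathbb ET+1)$. Taking logarithms in (13) therefore gives
$$\mathbb E\ell\le C(\eta^{-1/2}+\log n). \tag{14}$$

We now bound the sum more carefully. If $x\in I_j$, then $\epsilon_j\ge\max(x/n,\epsilon)$. Moreover, $\epsilon n-U_k\ge-\ell$ by (2). Hence
$$\sum_j\frac{|I_j|}{\mu(\epsilon_j)}\le n\int_\epsilon^{\bar\epsilon}\frac{dx}{\mu(x)}+\frac{\epsilon n-U_k+\ell}{\mu(\epsilon)} .$$
It remains to limit how far the final cost can fall below $\epsilon n$. For any $w'\in(\epsilon_*,\epsilon)$, Lemma 7(a), applied to ARA\* itself, gives
$$\mathbb E(\epsilon n-U_k)\le(\epsilon-w')n+\mu(w')\,\mathbb ET+A .$$
Substituting into (13), and using (11) and (14), we obtain
$$\big(\mu(\epsilon)-\mu(w')\big)\,\mathbb ET\le n\left(\mu(\epsilon)\int_\epsilon^{\bar\epsilon}\frac{dx}{\mu(x)}+\epsilon-w'+C\nu\Delta\right).$$
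With $w'$ from Corollary 12, this gives $\mathbb ET\le Cn\tau(\epsilon)$.

In the nonarithmetic limit, take $w'=\epsilon-\Delta$. Then
$$\mathbb ET\le\frac{(2+o(1))\,n\Delta}{(1-1/e)\,\mu(\epsilon)}=\left(\frac{2e^2}{e-1}+o(1)\right)n\tau(\epsilon).$$
Comparison with (12) completes the proof. ■

We can now justify the value of the optimal cost stated in Section 2.1. For every fixed $\epsilon\in(\epsilon_*,\bar\epsilon]$, we have found a solution of cost at most $\epsilon n+\ell=\epsilon n+o(n)$. Conversely, a solution of cost at most $(\epsilon_*-\gamma)n$ has depth $O(n)$, and its uncut endpoint has $V_{\epsilon_*}\ge\gamma n-A$. By (1), the expected number of such states at each depth is at most $e^{-\theta_*(\gamma n-A)}$.

**Proof of Corollary 2:** Theorem 1 with $k=1$ gives
$$\mathrm{OPT}_n(\epsilon_*+n^{-1/4})\ge cn^{5/8}\exp(\kappa n^{1/8}).$$
Since $\mathrm{OPT}_n$ is nonincreasing, for large $n$ we may assume that $\epsilon\ge\epsilon_*+n^{-1/4}$.

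Let $\epsilon'$ be the first scheduled weight that is at most $\epsilon-n^{-2/5}$. We have $\Delta(\epsilon)\ge cn^{-3/8}$, so $\epsilon-\epsilon'=o(\Delta(\epsilon))$ uniformly. Lemma 10 then gives $\tau(\epsilon')\le C\tau(\epsilon)$.

At $\epsilon'$ we have $k=O(n^{2/5})$ and $\nu=O(n^{-1/10}\log n)$. By Theorem 1, ARA\* finishes this call in expected time at most $Cn\tau(\epsilon)$. By (14), its expected solution cost is then at most $\epsilon'n+O(n^{1/8})\le\epsilon n$. The two lower bounds of Theorem 1 give both claims. ■

**Proof of Theorem 3:** Fix $K>\sum_j1/\mu'(\epsilon_j)$. We use Lemmas 7(b) and 9(b) up to time $Kn$. The argument will show that all calls end before then, with probability tending to 1.

We prove the following invariant by induction. At the end of each call, if $r$ denotes the value of $r(\cdot)$ at the latest active weight, then
$$U=rn+o(n),\qquad M_r\le o(n). \tag{15}$$
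Let the next call have weight $w$ and start at time $t_0$. Since the schedule is generic, $w\ne r$.

*Case $w>r$.* By (15), $M_w(t_0)\ge(w-r)n-o(n)$. Every leaf has $D\le n$, so $M_w\le M_r+(w-r)n$. During the call, therefore,
$$(w-r)n+\mu(w)(t-t_0)-o(n)\le M_w(t)\le(w-r)n+\mu(r)(t-t_0)+o(n).$$
Since $\mu(w)>\mu(r)$, the call lasts $o(n)$ expansions. It raises $M_r$ by $o(n)$. The cost $U$ cannot increase and is at least $rn-M_r$, so (15) is preserved.

*Case $w<r$, or the first call.* For each fixed $w'$ close enough to $w$, we have $M_{w'}(t_0)=o(n)$. This is immediate for the first call. For later calls it follows from (2), (15) and $V_{w'}/w'\le V_r/r$.

Let $s_t$ be a $V_w$-leader at a time $t$ in the call. For each small fixed $\gamma>0$,
$$V_w(s_t)=\mu(w)(t-t_0)+o(n),\qquad V_{w\pm\gamma}(s_t)\le\mu(w\pm\gamma)(t-t_0)+o(n).$$
Now $V_{w\pm\gamma}=V_w\pm\gamma D$. Subtracting, and then letting $\gamma\to0$, gives
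$$D(s_t)=\mu'(w)(t-t_0)+o(n),\qquad g(s_t)=r(w)D(s_t)+o(n). \tag{16}$$
We always have $D\le n$, and the call ends when a leader has $D=n$. Its length is therefore $n/\mu'(w)+o(n)$, and its solution costs $r(w)n+o(n)$.

Each new leaf is a child of a leader, so it has $V_{r(w)}=o(n)$ by (16). Each old leaf has $V_{r(w)}\le o(n)$, because $r(w)<w$ and $M_w(t_0)=o(n)$. This establishes (15) with $r(w)$ in place of $r$. ■

#### A.3.4 The price of the anytime property

Here the law is nonarithmetic. We let $n\to\infty$ first, and $o(1)$ refers to the subsequent approach to $\epsilon_*$. Publishing a solution of cost $U$ with the bound $U/n$ is always sound, because $n=h(s_{start})$.

**Proof of Theorem 4(a):** Suppose that a sound algorithm has $T(\epsilon)\le\tau(\epsilon)n$. Lemmas 7(b) and 8, with $w=\epsilon+\Delta$, give $n\Delta\le\mu(\epsilon+\Delta)T(\epsilon)+o(n)$. Since $\Delta/\mu(\epsilon+\Delta)\sim\tau(\epsilon)$, the lower bound follows.

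For the upper bound, fix $y>0$ with $e^y<1+\gamma$. Choose a differentiability point $w=\epsilon+(1-y+o(1))\Delta$ of $\mu$. By (10), $r(w)<\epsilon$ and $1/\mu'(w)\sim e^y\tau(\epsilon)$. Run one search with weight $w$, publish $U/n$, and apply Theorem 3. ■

**Proof of Theorem 4(b):** There are infinitely many active weights because $r>\epsilon_*$. Put $a_i=1/\mu'(w_i)$ and $x_i=(a_1+\dots+a_i)/a_i$. Since $w_{i+1}<r(w_i)$, convexity and (10) give $a_{i+1}\ge(e-o(1))a_i$. Hence
$$\limsup x_i\le\frac e{e-1}. \tag{17}$$

Suppose that the steps are $o(\Delta)$. The first scheduled weight at or below a target $\epsilon$ is then $\epsilon-o(\Delta)$. The last active call needed to reach it has $a_i\le(e+o(1))\tau(\epsilon)$. By Theorem 3 and (17), the price is at most $e^2/(e-1)$.

Now take any generic schedule of finite price, and let $\rho$ exceed that price. Choose targets in $(w_{i+1},r(w_i))$ within $o(\Delta)$ of $r(w_i)$. Such a target is first met by the call with weight $w_{i+1}$, and its $\tau$-value is asymptotic to $a_i$. Thus $x_i+a_{i+1}/a_i\le\rho$ for large $i$, and
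$$x_{i+1}=1+\frac{x_ia_i}{a_{i+1}}\ge\frac\rho{\rho-x_i}.$$
For $x=\liminf x_i$ this gives $x>1$ and $\rho\ge x^2/(x-1)$. The last expression is decreasing on $(1,2]$, so (17) gives $\rho\ge e^2/(e-1)$. ■

**Proof of Theorem 4(c):** The idea is that an algorithm cannot keep the same prefix forever, and that when it changes prefix it must pay for two nearly complete searches.

Suppose that the price is less than some $\rho<2$. Write $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Choose small $p,\gamma>0$, and then an integer $J$, such that
$$\gamma+\log\rho+\mathrm{Ent}(p)<(1-p)\log2,\qquad pJ\gamma>\log\rho+\mathrm{Ent}(p). \tag{18}$$
Take $\epsilon$ close to $\epsilon_*$, put $\Delta=\Delta(\epsilon)$, and measure time in units of $\tau(\epsilon)n$.

Consider a path segment that increases $D$ by $\lambda n+O(1)$. Say that it has *gain* $q$ if it costs $(\lambda\epsilon-q\Delta)n$. Suppose that it has been generated with at most $a$ time units spent in the subtree of its first state, where $a$ and $\lambda$ are fixed. Apply Lemma 7(c) with $w=\epsilon+(1-x)\Delta$. By Corollary 12, this gives $\lambda(1-x)+q\le ae^{-x}+o(1)$. Taking $x=\log(a/\lambda)$ yields
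$$q\le\lambda\log(a/\lambda)+o(1). \tag{19}$$
We use this for finitely many pairs $(a,\lambda)$.

Consider the targets $\epsilon-j\gamma\Delta$ for $0\le j\le J$. By (10) and Lemma 8, with probability tending to 1 the algorithm finds, for each $j$, a solution $P_j$ of gain at least $j\gamma-o(1)$ by time $\rho e^{j\gamma}$. Let $s_j$ be the first state of $P_j$ with $D\ge pn$.

Suppose that $s_j\ne s_{j+1}$ for some $j$. Their subtrees are disjoint. At time $a=\rho e^{(j+1)\gamma}$ both paths have been found, and one of the two subtrees has received at most $a/2$ units. Apply (19) to the prefix and the suffix of the corresponding path:
$$j\gamma\le p\log\frac ap+(1-p)\log\frac a{2(1-p)}+o(1).$$
This contradicts the first inequality in (18).

Otherwise $s_J=s_0$, so the prefix of $P_J$ had already been generated at time $\rho$. Then (19) gives
$$J\gamma\le p\log\frac\rho p+(1-p)\log\frac{\rho e^{J\gamma}}{1-p}+o(1).$$
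This contradicts the second inequality in (18). ■

**Proof of Theorem 4(d):** For large $a$, choose $\epsilon(a)$ with $\tau(\epsilon(a))=a$, and put $\Delta=\Delta(\epsilon(a))$. For fixed $\lambda>0$, a search with *effort* $\lambda a$ means a weighted search at a differentiability point $\epsilon(a)+(1-\log\lambda+o(1))\Delta$ of $\mu$. When it is run in an unexplored subtree, (10) and (16) show that, per unit of progress in $D$, it uses $(1+o(1))\lambda a$ expansions and incurs cost $\epsilon(a)-(\log\lambda+o(1))\Delta$.

The algorithm runs rounds with $a=3^i$, starting from a large fixed $i$. It keeps one unexpanded state in reserve, initially the root. A round has four steps.

1. Expand the reserved state, and reserve one of its children for the next round.
2. From another child, search with effort $2.7a$ until a state with $D\ge0.6n$ is selected. Expand that state.
3. From its first child, search to a goal with effort $0.53a$. Publish the best solution with bound $U/n$.
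4. From its second child, search to a goal with effort $3.52a$. Publish in the same way.

Up to factors $1+o(1)$, steps 2, 3 and 4 take $1.62an$, $0.212an$ and $1.408an$ expansions. A round therefore takes $3.24an$, and all earlier rounds together take $1.62an$. The two publications occur at times $3.452an$ and $4.86an$.

The two solutions cost $(\epsilon(a)-(q+o(1))\Delta)n$, where respectively
$$q=0.6\log2.7+0.4\log0.53>\log1.4,\qquad q=0.6\log2.7+0.4\log3.52>\log3 .$$
By Lemma 11, $\tau$ is asymptotic to a decreasing function near $\epsilon_*$. Together with (10), this shows that for large $a$ the first publication meets every target with $a<\tau(\epsilon)\le1.4a$, and the second meets every target with $1.4a<\tau(\epsilon)\le3a$. The price is at most
$$\max(3.452,\ 4.86/1.4)<3.5. \qquad ■$$

## References

[1] D. Aldous. Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1, 1992.

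[2] G. Alsmeyer, J. D. Biggins, and M. Meiners. The functional equation of the smoothing transform. *Annals of Probability*, 40:2069–2105, 2012.

[3] J. Bérard and J.-B. Gouéré. Survival probability of the branching random walk killed below a linear boundary. *Electronic Journal of Probability*, 16, 2011.

[4] J. Berestycki, N. Berestycki, and J. Schweinsberg. Survival of near-critical branching Brownian motion. *Journal of Statistical Physics*, 143, 2011.

[5] J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8, 1976.

[6] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 32, 1985.

[7] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13, 1967.

[8] N. Gantert, Y. Hu, and Z. Shi. Asymptotics for the survival probability in a killed branching random walk. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 47, 2011.

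[9] E. A. Hansen and R. Zhou. Anytime heuristic search. *Journal of Artificial Intelligence Research*, 28:267–297, 2007.

[10] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21, 1983.

[11] M. Likhachev, G. Gordon, and S. Thrun. ARA\*: Formal analysis. Tech. Rep. CMU-CS-03-148, Carnegie Mellon University, 2003.

[12] R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19:1273–1291, 2009.

[13] S. Richter, J. T. Thayer, and W. Ruml. The joy of forgetting: Faster anytime search via restarting. In *Proc. of ICAPS*, 2010.

[14] S. Russell and S. Zilberstein. Composing real-time systems. In *Proc. of IJCAI*, 1991.

[15] A. Stacey. Searches on a binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 8, 1999.

[16] A. Tuisov. Search as computation allocation. arXiv:2607.27871, 2026.

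[17] J. van den Berg, R. Shah, A. Huang, and K. Goldberg. ANA\*: Anytime nonparametric A\*. In *Proc. of AAAI*, 2011.

[18] S. Zilberstein, F. Charpillet, and P. Chassaing. Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence*, 39, 2003.
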